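# A dichotomy for exact greedy *de novo* clustering in black-box metrics: all pairs or almost linearly many

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Landmark-based division speeds up operational taxonomic unit (OTU) picking, but its guarantees assume a stable cluster structure and allow errors. We ask for which data the result of the undivided computation can be reproduced exactly from few distances.

**Results:** We count evaluations of a black-box metric by randomized algorithms that are correct on every metric. Fix a threshold $r$, and call a set *flat* if its pairwise distances exceed $r$ and differ from one another by at most $r$. On any class of datasets closed under taking subsets, greedy OTU picking needs all $\binom N2$ distances in the worst case if flat sets have unbounded size. Otherwise it needs only $N^{1+o(1)}$. A single algorithm achieves the latter bound, using $N\exp(O(\sqrt{\kappa\log N}\,\log\log N))$ expected evaluations, where $\kappa$ is the size of the largest flat subset. For integer metrics and fixed $r$, we prove corresponding dichotomies for single linkage and for the entire threshold graph. Bounded $\kappa$ does not guarantee $N\,\mathrm{polylog}\,N$ evaluations, and deterministic algorithms can need $\Omega(N^{3/2})$.

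## 1 Introduction

*De novo* OTU picking groups sequences using their pairwise distances. The greedy rule behind Cd-hit (Li and Godzik, 2006) and UCLUST (Edgar, 2010) compares each sequence with the existing cluster centers. Linkage methods start from the pairs that lie within a threshold. Both approaches can require quadratically many distances.

Zheng *et al.* (2019) proposed SLAD, which divides the data recursively using a few landmarks and then applies an OTU picker to each part. Following Voevodski *et al.* (2012), their analysis assumes approximation stability and permits some misplaced sequences. This leaves open when such a division can be both cheap and lossless, and whether some other method could succeed when it cannot.

Several sufficient conditions for fast metric algorithms are known, including bounded doubling dimension (Har-Peled and Mendel, 2006) and negative curvature with bounded local geometry (Krauthgamer and Lee, 2006). Doubling dimension also characterizes efficient black-box search for sufficiently accurate approximate nearest neighbors (Krauthgamer and Lee, 2005). Lower bounds are known for concentrated distributions (Volnyansky and Pestov, 2009) and for worst-case spaces of a given doubling dimension (Bhore *et al.*, 2026). These results do not identify the classes on which exact clustering at a fixed threshold is cheap. They also leave room for classes of complexity $N^{4/3}$ or $N^{3/2}$.

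In this paper, we identify these classes among all *hereditary* classes, meaning those closed under taking subsets. Large flat sets are the only obstruction to fast greedy OTU picking, and no exponent strictly between one and two occurs. In particular, suppose that for just one value of $N$, some exact algorithm saves a single distance on every $N$-point member of the class. Then landmark-based division needs only $N^{1+o(1)}$ distances on the whole class. For integer metrics, such as edit distance, we prove a similar gap for deciding all pairs at a fixed threshold. This covers every OTU picker that depends only on those decisions.

Our overlapping cuts and their analysis in Lemma 2 come from the approximate $\ell_\infty$ search structure of Indyk (2001). Applying that structure to a general metric through its standard $\ell_\infty$ embedding would require all distances in advance. The new step is to show that a random landmark makes progress unless the data contain a large, roughly flat set. Ramsey's theorem then turns that set into an obstruction at the original threshold, so no approximation remains. Ramsey arguments for nearly equilateral subspaces appear in Bartal *et al.* (2005). The integer dichotomies need a separate sampling argument, and the main lower bound uses a spectral construction.

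## 2 Methods

### 2.1 Overview

A dataset $\mathcal D$ is a metric space with $N\ge16$ points, accessible only by evaluating its distance $d$. We write $\log$ for $\log_2$. A *round* is a batch of evaluations chosen before any of them is answered. An algorithm is *exact* if it is correct on every metric, whatever its random choices. In statements about integer metrics, correctness is required on every integer metric.

A pair is *near* if its distance is at most $r>0$, and *far* otherwise. We consider three tasks.

* **Greedy OTU picking.** Points are processed in a prescribed order. A point becomes a center if no earlier center is near it. Otherwise it joins the first, or the closest, such center.
* **The threshold graph.** Determine which pairs are near.
* **Single linkage.** Determine the connected components of that graph.

Our method keeps the two stages of SLAD, but lets the parts overlap. The first stage produces *blocks* of small diameter such that every near pair lies in a block. The second stage uses the blocks to choose its comparisons. Except in statements about integer metrics, we rescale so that $r=1$.

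### 2.2 Landmark-based Overlapping Division

The division has integer parameters $C\ge2$ and $K\ge1$. Set
$$\alpha=\frac1{8K},\qquad \rho=(\log 8K)^{1/C}-1,\qquad \ell=\lceil48K+192\ln N\rceil .$$

For a set $Q$ and a landmark $a\in Q$, let $\mu_a$ be a median of the values $d(a,x)$, $x\in Q$. The landmark may allow one of two steps.

**Ball step.** If $\mu_a\le C+1$, output the block $\{x\in Q:d(a,x)\le\mu_a+1\}$. Replace $Q$ by $\{x\in Q:d(a,x)>\mu_a\}$.

**Cut step.** Otherwise, for $f=\pm(d(a,\cdot)-\mu_a)$ and integers $0\le i<C$, consider
$$S=\{x\in Q:f(x)>i\},\qquad T=\{x\in Q:f(x)\le i+1\}.$$
If some choice satisfies
$$|T|\le(1-\alpha)|Q|,\qquad |S|^{1+\rho}+|T|^{1+\rho}\le|Q|^{1+\rho},\tag{1}$$
set $S$ aside as a child and replace $Q$ by $T$.

```
Algorithm 1: Divide(P), first called on the whole dataset
  draw ℓ independent uniform landmarks from P;
  evaluate their distances to all points of P;
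  Q = P;
  for each landmark a in turn, while |Q| > |P|/2 do
      if a is in Q and allows a step on Q then perform it;
  if |Q| > |P|/2 then report failure;
  make Q a child;
  call Divide on all nonempty children in parallel;
```

### 2.3 Parameters

Given a guess $k$ for the size of the largest flat set, we take
$$C=\max\Big\{2,\big\lceil\sqrt{(\log N)/k}\,\big\rceil\Big\},\qquad K=(10C)^{10Ck}.\tag{2}$$
If $k>\log N$ or $\rho>1$, we evaluate all pairs instead. We try $k=1,2,4,\dots$ until a trial finishes without reporting failure. Distances are stored, so no pair is evaluated twice.

### 2.4 Sub-clustering

**Greedy OTUs.** Process the points in the prescribed order. Compare each point only with the centers that share a block with it. Report failure if a block acquires more than $K$ centers.

**Listing near pairs.** First compute greedy OTUs. For every two OTUs that meet a common block, evaluate the distance between their centers, reporting failure if this would take more than $KN$ evaluations. Whenever that distance is at most $3$, evaluate all pairs between the two OTUs. Also evaluate all pairs within each OTU.

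**Threshold graph, for integer metrics.** Run the greedy rule separately in each block, and call the resulting clusters *cells*. Report failure if a block has more than $K$ cells. Apply Algorithm 2 to every pair of cells of a block, including each cell with itself.

Here a landmark $a$ *decides* $x,y$ if
$$d(a,x)+d(a,y)\le r\quad\text{or}\quad|d(a,x)-d(a,y)|>r.$$
By the triangle inequality, the pair is near in the first case and far in the second.

```
Algorithm 2: Resolve(A, B), with η = 1/log N
  if A or B is empty then return;
  for m = 1, 2, 4, ... do
      draw m independent uniform landmarks from each of A and B;
      evaluate their distances to all points of A ∪ B;
      if there are A* ⊆ A, B* ⊆ B with |A*|/|A| + |B*|/|B| ≤ η
         such that the landmarks decide all of (A \ A*) × (B \ B*)
      then call Resolve(A*, B) and Resolve(A, B*), and return;
```

Finding $A^*$ and $B^*$ is a weighted bipartite vertex cover problem and needs no further distances.

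**Single linkage, for integer metrics.** Use the same procedure, but stop work on a pair of cells as soon as a near pair between them is found. Every cell is connected through its center, so this determines the components.

## 3 Theoretical Analysis

We first define the obstructions and then analyze each phase.

**Definition 1.** *A set is separated if all pairs of its distinct points are far. It is $w$-flat if it is separated and its pairwise distances lie in an interval of length $wr$. Let $\kappa_w$ be the largest size of a $w$-flat subset of $\mathcal D$, and let $\kappa=\kappa_1$.*

**Definition 2.** *A blind biclique of order $s$ consists of disjoint sets $A,B$ of size $s$ such that no pair in $A\times B$ is decided by a third point of $A\cup B$. Let $\sigma$ be the largest order of a blind biclique in $\mathcal D$. Let $\sigma^+$ be the largest order of one in which all pairs of $A\times B$ are far.*

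Halving a flat set shows that $\kappa\le2\sigma^++1\le2\sigma+1$.

We use two classical facts. By Turán's theorem, a graph with $n$ vertices and $e$ edges has an independent set of size at least $n^2/(2e+n)$. By Ramsey's theorem, for $w\ge2$, every $w$-coloring of the pairs of $w^{wk}$ points has a monochromatic set of size $k+1$ (Greenwood and Gleason, 1955).

**Lemma 1.** *For every integer $w\ge2$, we have $\kappa_w\le w^{w\kappa}$.*

*Proof.* Divide the interval of distances of a $w$-flat set into $w$ intervals of length $r$, and color pairs accordingly. Every monochromatic subset is flat. □

Thus the choice (2) gives $K\ge\kappa_{10C}$ whenever $k\ge\kappa$.

### 3.1 Landmark Selection Phase

**Lemma 2.** *If $a\in Q$ allows no step, then $\mu_a>C+1$, and fewer than $2\alpha|Q|$ points $x\in Q$ satisfy $|d(a,x)-\mu_a|>C$.*

*Proof.* The first claim holds because there is no ball step. For the second, fix either sign of $f$, and let $q_i$ be the fraction of $Q$ on which $f>i$. Then $q_0\le1/2$.

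Suppose that $q_C\ge\alpha$. If $q_{i+1}<q_i^{1+\rho}$ for every $i<C$, then
$$q_C<2^{-(1+\rho)^C}=\alpha,$$
which is impossible. So $q_{i+1}\ge q_i^{1+\rho}$ for some $i<C$. For this $i$, we have $q_{i+1}\ge q_C\ge\alpha$ and
$$q_i^{1+\rho}+(1-q_{i+1})^{1+\rho}\le1.$$
These are the conditions (1), so $a$ allows a cut step, a contradiction. Hence $q_C<\alpha$ for both signs. □

**Lemma 3.** *If $K\ge\kappa_{4C}$, then more than half of the points of any nonempty $Q\subseteq\mathcal D$ allow a step on $Q$.*

*Proof.* Let $U$ be the set of points that allow no step, and suppose that $|U|\ge|Q|/2$. Join distinct $a,a'\in U$ if $d(a,a')$ differs by more than $C$ from $\mu_a$ or from $\mu_{a'}$. Let $e$ be the number of edges.

Each $a\in U$ is one of its own exceptional points in Lemma 2, since $d(a,a)=0$. Hence $e+|U|<2\alpha|Q||U|$. Turán's theorem gives an independent set $I$ with
$$|I|>\frac{|U|}{4\alpha|Q|}\ge K.$$

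For distinct $a,a'\in I$, the distance $d(a,a')$ is within $C$ of both medians. The medians of the points of $I$ therefore lie in an interval of length $2C$, and the distances in $I$ lie in an interval of length $4C$. Also, $d(a,a')\ge\mu_a-C>1$. Thus $I$ is $4C$-flat, contradicting $K\ge\kappa_{4C}$. □

### 3.2 Division Phase

**Lemma 4.** *Algorithm 1 uses at most $1+\log N$ rounds and $\ell N^{1+\rho}(1+\log N)$ evaluations. If it does not fail, then:*

1. *every point and every near pair lies in a block;*
2. *every block has diameter at most $2C+4$;*
3. *the block sizes sum to at most $2N^{1+\rho}$.*

*If $K\ge\kappa_{4C}$ and $\rho\le1$, it fails with probability at most $N^{-3}$.*

*Proof.* Along a near pair, the distance to a landmark changes by at most one. In a cut step, either both values of $f$ exceed $i$, or both are at most $i+1$. Likewise, a ball step keeps the pair together in the block or in the remainder. This proves claim 1. Each block lies within distance $C+2$ of its landmark, which proves claim 2.

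Consider the sum of $|Q|^{1+\rho}$ over all unfinished sets. A cut step does not increase it. A ball step at least halves $Q$, so it decreases the sum by at least half the size of the block. This proves claim 3.

The same argument shows that the sizes of the sets at any one recursion depth sum to at most $N^{1+\rho}$. Each child has at most half the size of its parent. The bounds on rounds and evaluations follow.

While $|Q|>|P|/2$, Lemma 3 shows that the next landmark produces a step with conditional probability at least $1/4$. Since $(1-\alpha)^{6K}<1/2$, at most $6K\le\ell/8$ steps are needed. By the Chernoff bound, a call fails with probability at most $e^{-\ell/32}\le N^{-6}$. For $\rho\le1$ there are at most $N^3$ calls. □

Write
$$\Gamma_k=\exp\big(\sqrt{k\log N}\,\log\log N\big).$$

**Lemma 5.** *If the trial with guess $k$ evaluates all pairs under the rule of Section 2.3, then $N\le\Gamma_k^{O(1)}$. Otherwise, $K$, $\ell$ and $N^\rho$ are at most $\Gamma_k^{O(1)}$. The implied constants are absolute.*

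*Proof.* The case $k>\log N$ is immediate. Otherwise $Ck\le2\sqrt{k\log N}$, which bounds $K$ and $\ell$. It also gives
$$\ln(1+\rho)=\frac{\ln\log8K}{C}=O\Big(\frac{\log\log N}{C}\Big).$$
Since $(\log N)/C\le\sqrt{k\log N}$, we obtain $N^{\ln(1+\rho)}\le\Gamma_k^{O(1)}$. Both remaining claims follow from $\min(\rho,1)\le2\ln(1+\rho)$. □

### 3.3 Greedy Sub-clustering Phase

**Lemma 6.** *After a successful division, the greedy and listing procedures are correct unless they report failure. They do not fail if $K\ge\kappa_{10C}$. The greedy procedure uses at most $2KN^{1+\rho}$ evaluations. Listing uses at most $KN+2^{O(\kappa)}(N+E)$ more, where $E$ is the number of near pairs.*

*Proof.* Every center near a point shares a block with it. The greedy procedure therefore makes the same choices as the unrestricted rule. Its cost is at most $K$ times the sum of the block sizes. A separated subset of a block has distances in $(1,2C+4]$, so it has at most $\kappa_{10C}$ points.

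If a near pair joins two OTUs, then these OTUs meet a common block and their centers are within distance $3$. Thus listing finds every near pair.

Centers of OTUs that meet a common block are within distance $2C+6$. The centers within that distance of a given center have mutual distances in $(1,4C+12]$. They form a $10C$-flat set because $C\ge2$. So listing does not fail when $K\ge\kappa_{10C}$.

Similarly, at most $\kappa_5$ centers are within distance $3$ of a given center. Let the $i$th OTU have $n_i$ points and $E_i$ near pairs. Using $n_in_j\le(n_i^2+n_j^2)/2$, the remaining evaluations number at most $\kappa_5\sum_i n_i^2$.

A separated subset of an OTU has distances in $(1,2]$ and is therefore flat. Turán's theorem gives $n_i^2\le\kappa(2E_i+n_i)$. The remaining cost is at most $\kappa\kappa_5(2E+N)$, and Lemma 1 completes the proof. □

The next lemma uses the prefix argument of Blelloch *et al.* (2012).

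**Lemma 7.** *Suppose that the division succeeded and $K\ge\kappa_{10C}$. For an independent, uniformly random order, the greedy OTUs can be computed in $O(\log N)$ rounds with $O(KN^{1+\rho}\log^2N)$ expected evaluations.*

*Proof.* Call an unprocessed point *free* if it is near no center. First compare the first point with all others. For $t=1,2,4,\dots$, process the next $t$ points in one round, by comparing each free point among them with all free points in its blocks. This determines the new centers and the new free set. A last round compares each point with the centers in its blocks.

Put $\Lambda=5(N/t)\ln N$. While a free point has more than $\Lambda$ free neighbors, the next point in the order is one of them with probability greater than $\Lambda/N$. That neighbor then becomes a center. So, except with probability $Ne^{-\Lambda t/N}=N^{-4}$, no free point has more than $\Lambda$ free neighbors after $t$ points.

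In that event, each block contains at most $K(\Lambda+1)$ free points, as one sees from a maximal separated subset of them. Each free point is among the next $t$ with conditional probability at most $2t/N$. The expected cost of the round is therefore at most
$$\frac{2t}{N}\,K(\Lambda+1)\cdot2N^{1+\rho}+1=O(KN^{1+\rho}\log N).\qquad\square$$

### 3.4 Pair Resolution Phase

Listing can be quadratic when OTUs are large. For integer metrics, the following lemma removes the dependence on $E$.

**Lemma 8.** *Let $d$ and $r$ be integer-valued, and suppose that $\sigma<s$, where $s\ge2$. If $A$ and $B$ each have diameter at most $2r$, Algorithm 2 decides all of $A\times B$ with*
$$(|A|+|B|)(\log N)^{O_{r,s}(1)}$$
*expected evaluations. For the version that stops at the first near pair, it suffices that $\sigma^+<s$.*

*Proof.* Define
$$g(\gamma)=\begin{cases}r-\gamma,&\gamma\le r,\\ \gamma-r-1,&\gamma>r.\end{cases}$$
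A landmark $a$ decides $x,y$ whenever $d(a,x)\le g(d(a,y))$.

**Step 1: a forbidden configuration.** Suppose that $a_1,\dots,a_s\in A$ and $b_1,\dots,b_s\in B$ satisfy $d(a_i,b_j)=\gamma$ for all $i,j$. We claim that two entries on the same side are at distance at most $g(\gamma)$.

Otherwise, the entries on each side are distinct. Then $\gamma>0$, so the sides are disjoint. Every distance $e$ within a side exceeds $g(\gamma)$, which gives $\gamma+e>r$ and $\gamma-e\le r$. Also $e\le\min(2\gamma,2r)\le\gamma+r$. No third point decides a cross pair, so this is a blind biclique of order $s$, a contradiction.

**Step 2: density levels.** Set
$$\delta=\delta_{2r}=\frac1{\lceil32r/\eta\rceil},\qquad\delta_{\theta-1}=\delta_\theta^{5s^2}\quad(1\le\theta\le2r).$$
Let $A_0=A$. For $0\le\theta\le2r$, let $A_{\theta+1}$ consist of the points of $A_\theta$ that have fewer than $\delta_\theta|A|$ points of $A_\theta$ within distance $\theta$. Points of $A_\theta\setminus A_{\theta+1}$ have *level* $\theta$. Since $A$ has diameter at most $2r$, we have $|A_{2r+1}|<\delta|A|$. Define the sets $B_\theta$ in the same way.

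Call $(a,b)\in A_\theta\times B_\theta$ *$\theta$-bad* if $g(d(a,b))<\theta$. We show that at most a $\delta_\theta^3$ fraction of $A\times B$ is $\theta$-bad.

No pair is $0$-bad. For $\theta\ge1$, at most $4r$ values $\gamma$ have $g(\gamma)<\theta$. Fix one, and let $p$ be the fraction of $A\times B$ that is $\theta$-bad with distance $\gamma$. Draw $s$ independent uniform points from each side. By two applications of Jensen's inequality, all $s^2$ cross pairs are of this kind with probability at least $p^{s^2}$.

In that event, Step 1 gives two draws that are within distance $\theta-1$ and lie both in $A_\theta$ or both in $B_\theta$. By the definition of these sets,
$$p^{s^2}\le s^2\delta_{\theta-1},\qquad\text{so}\qquad p\le2\delta_\theta^5.\tag{3}$$
Summing over $\gamma$ gives at most $8r\delta_\theta^5\le\delta_\theta^3$.

**Step 3: one sample.** Suppose that $m\ge\delta_0^{-2}$. Call the first $\delta_\theta^{-2}$ landmarks drawn from each side its *$\theta$-landmarks*. Put $x\in A$ in $A^*$ if any of the following holds:

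* $x\in A_{2r+1}$;
* $x$ has level $\theta$, and no $\theta$-landmark of $A$ lies in $A_\theta$ within distance $\theta$ of $x$;
* for some $\theta$, the point $x$ forms a $\theta$-bad pair with a $\theta$-landmark of $B$.

Define $B^*$ symmetrically. The expected value of $|A^*|/|A|$ is at most
$$\delta+e^{-1/\delta}+\sum_\theta\delta_\theta\le4\delta,$$
and the same holds for $B^*$. By Markov's inequality, the two fractions sum to at most $\eta$ with probability at least $3/4$.

Take $x\in A\setminus A^*$ and $y\in B\setminus B^*$. By symmetry, assume that the level $\theta$ of $x$ is at most that of $y$, so $y\in B_\theta$. Some $\theta$-landmark $a\in A_\theta$ has $d(a,x)\le\theta$. The pair $(a,y)$ is not $\theta$-bad, so $g(d(a,y))\ge\theta$. Thus $a$ decides $x,y$.

Every iteration with $m\ge\delta_0^{-2}$ therefore succeeds with probability at least $3/4$. One call, excluding recursion, has expected cost $O(\delta_0^{-2}(|A|+|B|))$.

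**Step 4: recursion.** The values of $|A|+|B|$ in the two recursive calls sum to at most $1+\eta$ times the value in their parent. The product $|A||B|$ at least halves, so the depth is at most $2\log N$. Since $(1+\eta)^{2\log N}=O(1)$ and $\delta_0^{-2}=(\log N)^{O_{r,s}(1)}$, the bound follows.

Finally, suppose only that $\sigma^+<s$. Step 1 still holds for $\gamma>r$. If at least a $\delta_0$ fraction of $A\times B$ is near, an iteration with $m\ge\delta_0^{-2}$ finds a near pair with probability at least $3/4$. Otherwise, every $\gamma\le r$ has $p<\delta_0\le\delta_\theta^5$ for $\theta\ge1$. The conclusion of (3) then holds for all $\gamma$, and the rest of the proof applies. □

### 3.5 Main Theoretical Results

**Theorem 1.** *There is an exact randomized algorithm that, without knowing $\kappa$, computes the greedy OTUs of any $N$-point metric, in any prescribed order, with*
$$N\exp\Big(O\big(\sqrt{\kappa\log N}\,\log\log N\big)\Big)\tag{4}$$
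*expected evaluations. All $E$ near pairs and their distances can be listed within (4) plus $2^{O(\kappa)}E$ expected evaluations. If $\kappa$ is supplied, then listing, and greedy picking in a uniformly random order, meet these bounds in $O(\log N)$ rounds.*

*Proof.* By Lemmas 4 and 6, every trial that finishes is correct. By Lemma 5, the trial with guess $k$ costs $N\Gamma_k^{O(1)}$, apart from the last step of listing. That step runs only once. Its term $2^{O(\kappa)}N$ is absorbed in (4) when $\kappa\le\log N$, and otherwise (4) already allows all pairs.

There are $O(\log\log N)$ trials. The first guess with $k\ge\kappa$ is less than $2\kappa$. By Lemmas 1, 4 and 6, it fails with probability at most $N^{-3}$. No execution evaluates more than $\binom N2$ distances, so later trials add $O(1)$ to the expectation.

If $\kappa$ is supplied, run one trial and use Lemma 7. Listing takes two further rounds. If the trial fails, evaluate all pairs in one round. □

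For a class $\mathcal C$ and a task, let $\mathrm{Cost}_{\mathcal C}(N)$ be the infimum, over exact algorithms, of the worst expected number of evaluations on $N$-point members of $\mathcal C$.

**Theorem 2 (dichotomy).** *Fix $r>0$, and let $\mathcal C$ be a hereditary class of finite metric spaces with arbitrarily large members.*

1. *For greedy OTU picking, $\mathrm{Cost}_{\mathcal C}(N)=\binom N2$ for every $N$ if $\kappa$ is unbounded on $\mathcal C$. Otherwise, $\mathrm{Cost}_{\mathcal C}(N)\le N^{1+o(1)}$.*
2. *Suppose that $r$ and all distances are integers. For the threshold graph, $\mathrm{Cost}_{\mathcal C}(N)\ge\lfloor N^2/4\rfloor$ for every $N$ if $\sigma$ is unbounded on $\mathcal C$. Otherwise, $\mathrm{Cost}_{\mathcal C}(N)\le N^{1+o(1)}$.*
3. *Under the same integrality assumption, statement 2 holds for single linkage with $\sigma^+$ in place of $\sigma$.*

*The algorithms do not depend on $\mathcal C$. The lower bounds, divided by three, also hold for algorithms that are correct with probability at least $2/3$ on every metric.*

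*Proof.* The upper bound in statement 1 follows from Theorem 1.

In statements 2 and 3, a bound on $\sigma$ or $\sigma^+$ also bounds $\kappa$. The centers of the cells of a block are separated, so the analysis of trials in Theorem 1 applies. Forming the cells costs $O(KN^{1+\rho})$. The sum of $|A|+|B|$ over all pairs of cells within blocks is also $O(KN^{1+\rho})$. Lemmas 5 and 8 give the upper bounds.

For the lower bounds we use a standard alteration argument (see Hetland, 2020). Suppose that no third point of a dataset decides $x,y$. Then, over all such third points $a$,
$$\max_a|d(a,x)-d(a,y)|\le r<\min_a\big(d(a,x)+d(a,y)\big).$$
If the pair is far, change its distance to $r$. If it is near and the metric is integer-valued, change its distance to $r+1$. In both cases we obtain a metric.

An algorithm behaves identically on the two metrics until it evaluates this pair. If the correct outputs differ, an exact algorithm must evaluate it. An algorithm with success probability $2/3$ must do so with probability at least $1/3$.

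If $\kappa$ is unbounded, $\mathcal C$ contains a flat space of every size $N$. Altering any one pair changes the number of greedy OTUs from $N$ to $N-1$.

If $\sigma$ is unbounded, restrict a large blind biclique to sides of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Altering any cross pair changes the threshold graph. If $\sigma^+$ is unbounded, we can take all cross pairs to be far, and the alteration merges two components. □

## 4 Results on Scope and Sharpness

### 4.1 Datasets Covered

The distances in a flat set differ by a factor less than two. Bounded doubling dimension therefore implies bounded $\kappa$. The converse fails, as the next lemma shows.

**Lemma 9.** *A tree of maximum degree three with unit edges has no four distinct, pairwise equidistant vertices.*

*Proof.* The median of three equidistant vertices is the midpoint of each of their connecting paths. Four equidistant vertices would thus share one midpoint and lie in four different branches at it. □

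For $r=1$, a flat set in a binary tree uses at most two distances, so Ramsey's theorem bounds its size. Complete binary trees nevertheless have doubling dimension $\Omega(\log N)$.

### 4.2 A Limit to Scalability

The factor $N^{o(1)}$ in Theorem 2 cannot be made polylogarithmic. The construction below builds on the familiar embedding of a lamplighter walk into two trees (see Woess, 2005).

**Theorem 3.** *Let $r=1$. For infinitely many $N$, there is a separated $N$-point integer metric with $\kappa\le4^{12}$ that has the following property. Any algorithm that determines whether a near pair exists, with probability at least $2/3$ on every integer metric, makes*
$$N\exp\big(\Omega((\log N)^{1/4})\big)$$
*expected evaluations on it.*

*Proof.* **A Markov chain.** Fix $h\ge2$. A state is a triple $(t,u,v)$ with $0\le t\le2h-1$ and $u,v\in\{0,1\}^h$. A step tries to increase or decrease $t$ by one, each with probability $1/2$. An attempt to go below $0$ instead redraws $v$ uniformly. An attempt to go above $2h-1$ instead redraws $u$. The transition matrix $M$ is symmetric, with entries at most $1/2$.

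Pad $u$ and $v$ with zeros. Map a state to two vertices of the infinite binary tree: the prefix of $u$ of length $2h-1-t$, and the prefix of $v$ of length $t$. For two states, let $\varphi$ be the larger of the two corresponding tree distances. Then $\varphi\le4h-2$.

A string is redrawn only when its prefix is empty. Hence a step in either argument changes $\varphi$ by at most one.

Two states *match* if they have the same $u$ or the same $v$. One of the two prefixes always contains a whole string, so nonmatching states have $\varphi\ge1$.

**The metric.** Let $\mathcal D$ consist of all sequences of $L=32h^3$ states. Then $\log N=O(h^4)$. If $j$ is the first coordinate at which $x$ and $y$ do not match, put
$$d(x,y)=\Delta+4hj+\varphi(x_j,y_j).$$
For distinct points that match in every coordinate, use $\Delta$ plus an even integer greater than $4h(L+1)$, with a different integer for each pair. Choose the integer $\Delta$ so that all these distances lie in $[\Delta,2\Delta]$. This defines a separated metric.

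In a flat set with at least three points, all pairs have the same first nonmatching coordinate. Their values of $\varphi$ lie among two consecutive positive integers. Color each pair by this value and by a tree that attains it. By Lemma 9, this four-coloring has no monochromatic set of size four. Thus $\kappa\le4^{12}$.

**A constraint on every algorithm.** Let $p_{xy}$ be the probability that the algorithm evaluates $d(x,y)$ on $\mathcal D$, with $p_{xx}=0$. Its expected cost is at least $q=\frac12\sum_{x,y}p_{xy}$. For $x\ne y$, define
$$R(x,y)=\{a\notin\{x,y\}:|d(a,x)-d(a,y)|>1\}.$$

Change $d(x,y)$ to $1$. For each $a\in R(x,y)$, take whichever of $d(a,x)$ and $d(a,y)$ is less likely to be evaluated, and overwrite it with the other. The result is an integer metric with a near pair. The algorithm must evaluate a changed entry with probability at least $1/3$. Therefore
$$p_{xy}+\sum_{a\in R(x,y)}\sqrt{p_{ax}p_{ay}}\ge\frac13.\tag{5}$$

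Let $W=M^{\otimes L}$. Let $W_a$ keep the entries $W(x,y)$ for which $a\in R(x,y)$, and be zero elsewhere. Entries of $W$ are at most $2^{-L}$, and its off-diagonal entries sum to at least $N/2$. Multiplying (5) by $W(x,y)$ and summing gives
$$\frac N6\le2q\Big(2^{-L}+\max_a\|W_a\|\Big),\tag{6}$$
where $\|\cdot\|$ is the spectral norm.

**Bounding the norm.** Fix $a$, and let $E_j$ be the set of states that match $a_j$. Let $M_j$ keep the entries of $M$ with both indices in $E_j$. Let $F_j$ keep those with exactly one index in $E_j$.

Suppose that $W(x,y)>0$. If $x$ and $y$ first fail to match $a$ at the same coordinate, their distances to $a$ differ by at most one. So $a\in R(x,y)$ requires either that both match $a$ everywhere, or that exactly one matches $a$ in some coordinate. Entrywise,
$$0\le W_a\le\bigotimes_{j=1}^LM_j+\sum_{j=1}^LM^{\otimes(j-1)}\otimes F_j\otimes M^{\otimes(L-j)}.\tag{7}$$

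A state outside $E_j$ can enter it only by redrawing a prescribed string. The block of $M$ from the complement of $E_j$ to $E_j$ thus has row sums at most $2^{-h}$ and column sums at most one. Hence $\|F_j\|\le2^{-h/2}$.

The position $t$ is a simple random walk on $\mathbb Z$, folded with period $4h$. Every $2h$-th edge causes a redraw, alternately of $u$ and of $v$. Both strings have been redrawn once the unfolded walk reaches distance $4h$ from its start. This takes $16h^2$ steps in expectation.

After $\tau=32h^2$ steps, both strings have therefore been redrawn with probability at least $1/2$. Given this event, the state lies in $E_j$ with probability at most $2^{1-h}\le1/2$. So all row sums of $M_j^\tau$ are at most $3/4$. By symmetry, $\|M_j\|^\tau\le3/4$.

Since $L=\tau h$ and $\|M\|=1$, inequality (7) gives
$$\|W_a\|\le(3/4)^h+32h^3\,2^{-h/2}=2^{-\Omega(h)}.$$
By (6), $q\ge N2^{\Omega(h)}$. Finally, $h=\Omega((\log N)^{1/4})$. □

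The subspaces of these metrics form a hereditary class with bounded $\kappa$. Greedy OTU picking reveals whether a near pair exists, so the lower bound applies to it.

### 4.3 Sensitivity to Flatness and Randomization

The bound (4) remains $N^{1+o(1)}$ for $\kappa=o(\log N/(\log\log N)^2)$. This range is nearly the largest possible, and the random choice of landmarks is essential.

**Theorem 4.** *Let $r=1$, let $N$ be sufficiently large, and consider exact greedy OTU picking.*

1. *Some $N$-point metric with $\kappa=O(\log N)$ requires $\lfloor N^2/4\rfloor$ evaluations.*
2. *Every deterministic algorithm makes $\Omega(N^{3/2})$ evaluations on some $N$-point metric with $\kappa\le2$.*

*Proof.* For statement 1, split the points into halves and set all cross distances to $3$. Within each half, use distances $2$ and $4$ according to a two-coloring whose monochromatic sets have size $O(\log N)$ (Erdős, 1947). A flat set is monochromatic within each half. No cross pair is decided by a third point, so the alteration in Theorem 2 applies to every cross pair.

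For statement 2, an adversary answers with even integers in $[\Delta,2\Delta]$, for a large $\Delta$. It reserves a private value for each point. A point becomes *heavy* after taking part in $t=\lceil\sqrt N\rceil$ evaluations. If an evaluated pair has a heavy endpoint, it receives the private value of such an endpoint. Every other pair, including each pair never evaluated, receives a fresh value. Each value occurs on a star, so $\kappa\le2$.

Suppose that the algorithm makes $q\le N^{3/2}/100$ evaluations. At most $2q/t\le N/50$ points become heavy. Call the others *light*. For any $a$, all but at most $t$ of its evaluated distances to light points equal its private value. Summing over $a$, evaluated distances to third points decide at most $2tq\le N^2/25$ light pairs.

Some light pair $x,y$ is therefore neither evaluated nor decided in this way. Set $d(x,y)=1$. For each third point $a$ with $d(a,x)\ne d(a,y)$, at least one of the two entries is unevaluated, and we overwrite it with the other. This gives a metric with the same answers but a different number of OTUs, a contradiction. □

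## 5 Conclusion

On hereditary classes of black-box metrics, exact greedy OTU picking needs either every distance or almost linearly many, and flat sets determine which. Whenever the second case holds, an overlapping version of landmark-based division achieves it. For integer metrics at a fixed threshold, blind bicliques play the same role for single linkage and the threshold graph.

These are asymptotic bounds on distance evaluations. We have not measured $\kappa$ on sequencing data, and the lower bounds do not constrain methods that inspect the letters of the sequences. Two questions remain open. For bounded $\kappa$, the worst-case overhead per point lies between $\exp(\Omega((\log N)^{1/4}))$ and $\exp((\log N)^{1/2+o(1)})$. We also do not know whether statements 2 and 3 of Theorem 2 hold for real-valued metrics.
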